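# Linearly Independent Clarke Sub-differentials Do Not Make the Feasible Set a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract** For smooth constraints, linear independence of the active gradients makes the active constraints part of a coordinate system. The non-smooth version of this constraint qualification, used for programs with vanishing constraints, asks that every choice of one Clarke subgradient per active constraint be linearly independent. For some integer $m$, we construct $m$ Lipschitz functions on $\mathbb R^{m+3}$ that satisfy this condition everywhere and whose common zero set is not a topological manifold. We deduce that, for Lipschitz data, the condition does not imply topological stability of a compact feasible set.

**Keywords** Constraint qualification · Vanishing constraints · Clarke sub-differential · Implicit function theorem · Topological stability

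**Mathematics Subject Classification** 49J52 · 90C31 · 90C33 · 57K30

## 1 Introduction

Mathematical programs with vanishing constraints (MPVCs) were introduced by Achtziger and Kanzow [1]. Their theory rests on a hierarchy of constraint qualifications [2], headed by the linear independence condition MPVC-LICQ. For smooth data, this condition allows the active constraints to be used as coordinates, which is the starting point of critical point theory [3]. In nonlinear programming, linear independence also guarantees that a compact feasible set keeps its homeomorphism type under small perturbations [4].

Kazemi and Kanzi [5] carried the hierarchy over to locally Lipschitz constraints by replacing gradients with Clarke sub-differentials. To construct feasible arcs, however, they assume that the constraints acting as equalities are smooth [5, Theorem 3.1(c)], because they use an implicit function argument. This raises the question of whether the non-smooth MPVC-LICQ keeps the geometric meaning of the smooth one. Does it provide local coordinates, even merely continuous ones?

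Several results point towards a positive answer. Clarke's implicit function theorem [6] gives Lipschitz coordinates when one fixed subspace is complementary to the kernels of all generalized Jacobians; see [7] for a discussion of this hypothesis. Jongen, Rückmann and Shikhman [8] obtain Lipschitz manifolds and stability for complementarity constraints from a hypothesis of the same kind. Maximal rank of the generalized Jacobian alone gives openness [9], continuous right inverses [10] and, on compact manifolds, approximation by smooth fibrations [11]. The condition of [5] is stronger than maximal rank, since the subgradients of different constraints are chosen independently.

We show that the answer is nevertheless negative. For some $m$, there are $m$ Lipschitz equality constraints in $m+3$ variables that satisfy the non-smooth MPVC-LICQ everywhere and whose feasible set is not a topological manifold (Theorem 6.1). Topological stability fails as well (Corollary 6.1).

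The feasible set is built from nested solid tori, in the tradition of Bing [12] and Sher [13]. Semmes [14] placed such spaces self-similarly in Euclidean space. Here the set must in addition be cut out by independent equations, which restricts the links that can be used. We use a weave of thin flat rings that every spanning disk crosses far more often than there are rings. It comes from the non-transitive relation "at least three of four coordinates increase", which belongs to a family studied by Gowers and Long [15]. We also use McShane's extension formula [16] and a combinatorial Gauss–Bonnet count of the kind found in [17].

Section 2 collects the preliminaries. Section 3 gives a criterion for a set to lie in the zero set of independent equations. The weave is constructed in Sect. 4 and iterated in Sect. 5. The main results are proved in Sect. 6.

## 2 Notations and Preliminaries

Euclidean spaces carry the maximum norm. When two points are under discussion, $\Delta$ denotes the difference of the values of a quantity at them.

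Consider the system
$$H_i(x)\ge 0,\qquad H_i(x)G_i(x)\le 0,\qquad i=1,\dots,m,$$
with locally Lipschitz data. We take $G_i\equiv1$. The feasible set is then $S=H^{-1}(0)$, and MPVC-LICQ [5, Definition 3.1] at $x$ reads
$$0\in\sum_{i=1}^m\alpha_i\,\partial_cH_i(x)\ \Longrightarrow\ \alpha=0,\tag{LI}$$
where $\partial_c$ is the Clarke sub-differential.

Hoffman's theorem [18] states that, for a fixed matrix $A$, the non-empty sets $\{\alpha\ge0:A\alpha=b\}$ depend Lipschitz continuously on $b$ in the Hausdorff distance.

We need four facts about 3-manifolds.

- **(T1)** Every 3-manifold can be triangulated, and bicollared surfaces can be made piecewise linear by arbitrarily small ambient homeomorphisms [19]. General position is therefore available.
- **(T2)** A contractible 3-manifold is irreducible, that is, every tame 2-sphere bounds a ball. This follows from Perelman's proof of the Poincaré conjecture [20].
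- **(T3)** (Dehn's lemma [21]) A null-homotopic simple closed curve in the boundary of a 3-manifold bounds an embedded disk.
- **(T4)** (Kneser–Haken finiteness [21, Chap. III]) Let $X$ be compact, orientable and irreducible, with boundary a union of tori. There is a number $C(X)$ with the following property. Take finitely many disjoint, connected, orientable, properly embedded incompressible surfaces with non-empty essential boundary, none of them a boundary-parallel annulus. Then all but at most $C(X)$ of them are adjacent on both sides to product regions that join them to parallel members of the family.

## 3 Equations with Independent Sub-differentials

Let $\Sigma:=\{-1,1\}^m$. A *representation* of $z\in\mathbb R^m$ is a family $\alpha_\sigma\ge0$, $\sigma\in\Sigma$, such that
$$\sum_\sigma\alpha_\sigma\sigma=z,\qquad \sum_\sigma\alpha_\sigma=\|z\|.$$
We say that $\sigma$ *occurs* for $z$ if $\alpha_\sigma>0$ in some representation. For an odd map $\varphi:\Sigma\to\mathbb R^k$, put
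$$\Lambda_\varphi(z):=\Big\{\sum_\sigma\alpha_\sigma\varphi(\sigma):\alpha\text{ represents }z\Big\},\qquad v_\sigma:=(\varphi(\sigma),\sigma).$$
The elements of $w-\Lambda_\varphi(z)$ are the *residuals* of $(w,z)\in\mathbb R^k\times\mathbb R^m$.

**Definition 3.1** A set $E\subseteq\mathbb R^k\times\mathbb R^m$ is *$\varphi$-admissible*, with constant $\delta>0$, if every residual of every $(w,z)\in E-E$ has norm at least $\delta\|z\|$. A Lipschitz map $H:\mathbb R^k\times\mathbb R^m\to\mathbb R^m$ is *$\varphi$-monotone* if
$$\sigma_i\big(H_i(x+tv_\sigma)-H_i(x)\big)\ge t\qquad\text{for all }x,\ \sigma,\ i\text{ and }t\ge0.$$

**Lemma 3.1**

(i) *The map $\Lambda_\varphi$ has non-empty compact convex values, is Lipschitz in the Hausdorff distance, and has a continuous selection. Also, $\Lambda_\varphi(tz)=t\Lambda_\varphi(z)$ for $t\in\mathbb R$.*

(ii) *If $\|z-z'\|=\|z\|+\|z'\|$, then no $\sigma$ occurs for both $z$ and $z'$.*

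*Proof* The product probability on $\Sigma$ with mean $z/\|z\|$, multiplied by $\|z\|$, is a representation depending continuously on $z$. Lipschitz continuity is Hoffman's theorem, and the rest of (i) is immediate. If $\sigma$ has weights $\alpha,\alpha'>0$ in representations of $z,z'$, then $\|z-z'\|\le\|z\|+\|z'\|-2\min\{\alpha,\alpha'\}$. This gives (ii). □

**Lemma 3.2** *Let $E\neq\emptyset$ be $\varphi$-admissible with constant $\delta$. There are sublinear functions $g_i$ and a number $L$, depending only on $\varphi$ and $\delta$, such that*
$$H_i(x):=\inf_{x'\in E}g_i(x-x')\tag{1}$$
*defines an $L$-Lipschitz $\varphi$-monotone map vanishing on $E$. For any $x_0\in E$, the infimum may be restricted to $\|x'-x_0\|\le2L\|x-x_0\|$.*

*Proof* Let $C_i:=\operatorname{cone}\{v_\sigma:\sigma_i=1\}$. The Lipschitz function $(w,z)\mapsto\operatorname{dist}(w,\Lambda_\varphi(z))$ vanishes on $-C_i$. On $E-E$ it is at least $\delta\|z\|$ and at least $\|w\|-\|z\|\max\|\varphi\|$, so it dominates a positive multiple of the norm. Hence, for large $K$, the sublinear function
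$$g_i(w,z):=z_i+K\operatorname{dist}\big((w,z),-C_i\big)$$
dominates the norm on $E-E$. Let $L$ be a common Lipschitz constant of the $g_i$.

It follows that $H_i=0$ on $E$, that $H_i$ is finite, and that $H_i(x)-H_i(\tilde x)\le g_i(x-\tilde x)$. If $\sigma_i=1$, then $g_i(-tv_\sigma)=-t$, which is the required monotonicity. The case $\sigma_i=-1$ follows from $v_{-\sigma}=-v_\sigma$. Finally, $g_i(x-x')\ge\|x_0-x'\|-L\|x-x_0\|$, while $g_i(x-x_0)\le L\|x-x_0\|$. □

**Lemma 3.3** *Let $H$ be $\varphi$-monotone and $L$-Lipschitz, $L\geq1$, and let $S=H^{-1}(0)$.*

(i) *Any vectors $p_i\in\partial_cH_i(x_i)$, $i=1,\dots,m$, are linearly independent, even if the points $x_i$ differ.*

(ii) *$S$ is $\varphi$-admissible with constant $1/L$.*

(iii) *$S$ is a retract of $\mathbb R^{k+m}$, and hence contractible.*

(iv) *Let $S_0=\mathbb R^k\times\{z_0\}$, and let $E_0\subseteq S\cap S_0$ be closed and non-empty. There is a continuous map $h:S_0\to S$ with $h^{-1}(E_0)=E_0$ and $\|h(x)-x\|\le K\operatorname{dist}(x,E_0)$, where $K$ depends only on $\varphi$ and $L$.*

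*Proof* (i) We have $\sigma_i\langle p_i,v_\sigma\rangle\ge1$. If $\sigma$ carries the signs of $\alpha$, then $\langle\sum\alpha_ip_i,v_\sigma\rangle\ge\sum|\alpha_i|$.

(ii) Let $x,x'\in S$, $x-x'=(w,z)$ and $\lambda\in\Lambda_\varphi(z)$. Choose $i$ with $|z_i|=\|z\|$. All $\sigma$ occurring for $z$ have the same $i$th entry, so $|H_i(x'+(\lambda,z))|\ge\|z\|$. Since $H_i(x)=0$, we get $L\|w-\lambda\|\ge\|z\|$.

(iii) Put $R:=\max\|v_\sigma\|$ and $\beta:=1/(4LR)$. If $a:=\|H(x)\|>0$, let $\pi$ be the product probability on $\Sigma$ whose $i$th mean is $2H_i(x)/a$ truncated to $[-1,1]$. Send $x$ to $x-\beta a\sum\pi_\sigma v_\sigma$, and fix the points of $S$. This map is continuous. It changes each $H_i$ by at most $a/4$, and it lowers $|H_i|$ by at least $\beta a$ whenever $|H_i(x)|\ge a/2$. So it reduces $\|H\|$ by the factor $1-\beta$. Its iterates converge locally uniformly to a retraction that moves $x$ by at most $R\|H(x)\|$.

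(iv) The maps $H^s(w,z):=(1-s)(z-z_0)+sH(w,z)$, $0\le s\le1$, are $\varphi$-monotone and vanish on $E_0$. At a zero $x$ of $H^s$ we have $\|H^{s+1/n}(x)\|\le2L\operatorname{dist}(x,E_0)/n$. For $n\ge4LR$, the retraction for $H^{s+1/n}$ therefore moves $x$ by at most $\frac12\operatorname{dist}(x,E_0)$. Compose these $n$ retractions. □

## 4 A Woven Link

In this section $k=m=3$, and points are written $(t,\rho,y)\in\mathbb R\times\mathbb R^2\times\mathbb R^3$. Put
$$\varphi_0(y):=\tfrac76\,y_1y_2y_3,\qquad \Lambda_0:=\Lambda_{\varphi_0}.$$
We apply Sect. 3 to the map $(\varphi_0,0,0)$. Define a 4-periodic sequence by
$$y^0=(0,0,0),\quad y^1=(1,1,1),\quad y^2=(2,0,0),\quad y^3=(1,1,-1).$$
Each $y^{i+1}-y^i$ is a sign vector with product $1$. Hence
$$\Lambda_0(y^{i+1}-y^i)=\{\tfrac76\},\qquad\Lambda_0(y^{i+3}-y^i)=\{-\tfrac76\}.\tag{2}$$

Let $q:\mathbb R/\mathbb Z\to\mathbb R^2$ run around the boundary of $[-1,1]^2$ at constant speed, starting from a vertex. For $0<a<1$, let $T^a\subset\mathbb R^3$ be the closed $a$-neighborhood of the curve $(q,0)$. It is a solid torus.

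Fix an integer $r\ge10$ and put $B:=[-r,2r]^2$. For $i\in\mathbb Z$ and $j\in\{0,\dots,r\}$ with $j\equiv\lfloor i/2\rfloor\pmod 2$, define
$$\iota_{ij}(u):=\Big(i+\frac{u_1}6,\ \big(j+u_3,\ \tfrac r2+ru_2\big),\ y^i\Big)\qquad(i\text{ even}).$$
For odd $i$, exchange the two entries of $\rho$. The image of $(q,0)$ is a *ring* of *stage* $i$, and $\iota_{ij}(T^a)$ is its *$a$-tube*. The sides $u_1=\pm1$ of the ring are its *rods* $i^\pm$. Thus each grid line $\rho_1=j$ or $\rho_2=j$ carries the rings of one residue class of stages modulo 4.

**Lemma 4.1** *There is a constant $\delta_0\in\,]0,1]$, independent of $r$, and a smooth 3-manifold with corners $W\subset\mathbb R\times B\times\mathbb R^3$ that contains all $0.3$-tubes, is invariant under $t\mapsto t+4$, and has the following properties.*

(i) *We have $\|y\|\le3$ on $W$. For any two points of $W$ and any $\lambda\in\Lambda_0(\Delta y)$,*
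$$|\Delta t-\lambda|+\|\Delta\rho\|\ge\delta_0\big(|\Delta t|+\|\Delta\rho\|+\|\Delta y\|\big).\tag{3}$$

(ii) *The map $\rho:W\to B$ is a trivial bundle of oriented lines. Over a grid point whose two grid lines carry the classes of $i$ and $i+1$, the rods appear in the order*
$$\dots,\ (i+1)^-,\ i^-,\ (i+1)^+,\ i^+,\ (i+5)^-,\ (i+4)^-,\ \dots\tag{4}$$

*Proof* We first show that the union of the $0.4$-tubes is admissible with an absolute constant. Take points with parameters $u,u'$ in stages $i\le i'$. Here $\|\Delta y\|\le2$. If $i'-i\equiv0\pmod4$, then $\Delta y=0$. If $i'-i\equiv2$, then $\|\Delta\rho\|\ge0.2$. If $i'-i$ is odd and $\|\Delta\rho\|<0.2$, then $|u_2|,|u_2'|<0.6$, so $|u_1|,|u_1'|\in[0.6,1.4]$. By (2), the first entry of the residual is then
$$\tfrac16(u_1'-u_1-1)\ \text{ if }i'-i=1,\qquad\text{greater than }3\ \text{ if }i'-i\ge3.\tag{5}$$
Its absolute value is at least $1/30$.

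Lemma 3.2 gives a monotone map $H$, 4-periodic in $t$, that vanishes on these tubes and has an absolute Lipschitz constant. Replace $H_l$ by the median of $H_l$, $y_l-2$ and $y_l+2$. This preserves all these properties.

Next, mollify with width $\beta$ in $(t,\rho)$ and width $\beta^2$ in $y$. On each $0.35$-tube the result, as a function of $(t,\rho)$, is $O(\beta^2)$ and has derivative $O(\beta)$. Subtract these functions, multiplied by fixed periodic cut-offs that have disjoint supports and equal $1$ on the $0.3$-tubes. For small $\beta$, twice the resulting map is smooth and monotone. It has an absolute Lipschitz constant, vanishes on the $0.3$-tubes, and has no zero with $\|y\|>3$. Let $W$ be its zero set over $B$. Lemma 3.3(ii) and $|\lambda|\le\frac76\|\Delta y\|$ give (3).

For fixed $\rho$, Lemma 3.3 applies with $k=1$. The derivative in $(t,y)$ is onto, and the fiber is a contractible 1-manifold, that is, a line. Modulo the period, $\rho$ is a proper submersion. So the bundle is trivial.

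For distinct points of a fiber, the interval $\Delta t-\Lambda_0(\Delta y)$ misses $0$. By connectedness, its sign depends only on the order of the two points along the fiber. This orients the fibers continuously, and (5) gives (4). □

By (4), each ring bounds a disk over its grid line that meets exactly $r+1$ other rings, once each. They are the rings of the two adjacent stages.

**Lemma 4.2** *Let $f:(D,\partial D)\to(W,\partial W)$ be a map of a disk, in general position, such that $\rho\circ f|_{\partial D}$ has degree $\kappa\ne0$ on $\partial B$. Then at least $\omega:=r^2/8$ points of $D$ are mapped into the rings.*

*Proof* Let $p$ be the number of these points, which we call *marks*.

*Step 1: Normalization.* The grid lines cut $B$ into $r^2$ inner cells, $4r$ side cells and four corner cells. The fibers over grid points are *axes*. The four axes adjoining corner cells are *extreme*. The preimages of the open grid edges are *faces*. A face is *inner* if it adjoins an inner cell, and *outer* otherwise.

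The rings cut each axis into *segments* and each face into simply connected *gaps*. In an inner face, the gaps lie between consecutive rods. An outer face has one gap inside each ring and a single gap outside all rings.

We may assume that $\rho\circ f$ runs monotonically around $\partial B$ and that $f$ is transverse to faces and axes. The preimage of the grid is then a graph in $D$, possibly with some vertex-free circles. Its interior vertices have degree four, and the marks lie on its edges or circles. Call the components of its complement *regions*. Without increasing $p$, minimize first the number of vertices and then the number of circles. Then:

(a) No unmarked edge has both ends on the same segment. Otherwise a homotopy through its gap and across that segment removes two vertices.

(b) No region is a disk bounded by an unmarked circle. Otherwise we map this disk into the gap and push it across.

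*Step 2: Curves around an inner cell.* The four faces of an inner cell carry the classes $0,1,2,3$ in cyclic order. Give height $i$ to the gap between $i^-$ and $i^+$, and height $i+2$ to the next gap. By (4), passing through a segment from class $i$ to class $i+1$ raises the height by $1$ or $3$.

Consider an unmarked boundary curve of a region over this cell, with $a$ forward and $b$ backward passages and winding number $\kappa'$. Since the curve closes, $a\le3b$ and $b\le3a$. Also $|a-b|=4|\kappa'|$. Hence
$$\text{the curve has at least }8|\kappa'|\text{ corners.}\tag{6}$$

*Step 3: Weights.* Call a region *good* if it is a disk whose boundary contains no mark and misses $\partial D$. A good region has an even number of corners, and by (b) this number is positive.

By (a), the corners of a good bigon lie on different segments that adjoin the same two gaps. Since the rods alternate in (4), both gaps must be outside gaps of outer faces. So the bigon lies over a corner cell, and its corners are *exposed*, meaning that they lie on an extreme axis and outside all rings.

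Give each corner of each region the weight $1/4$, except at a vertex $x$ of a good bigon. There the bigon receives $1/2$, and one other corner receives $0$, as follows. Two edges at $x$ lie in inner faces. If one of them is unmarked and returns to the same axis, choose such an edge and give $0$ to the side-cell corner next to it. Otherwise give $0$ to the inner-cell corner.

We claim that every good region has total weight at least $1$. Only regions with a corner $x$ of weight $0$ need checking.

Over an inner cell, both edges at $x$ lead to other axes. The two corners following $x$ in each direction therefore lie on non-extreme axes. These four corners are distinct, since (6) excludes a quadrilateral winding around the cell.

Over a side cell, follow the returning edge from $x$. By (a), it ends inside a ring of the outer face. The next edge ends inside a ring of the inner face, and the third edge stays inside that ring. This gives three unexposed corners. The other neighbor $x^*$ of $x$ is the second vertex of the bigon and is exposed, so the region has at least six corners. Either $x^*$ has weight $1/4$, or it has weight $0$ and is followed by a fourth unexposed corner. This proves the claim.

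*Step 4: Counting.* The weights add up to $1$ at interior vertices and to $1/2$ at boundary vertices. Euler's formula gives
$$1=\sum_{\text{regions }R}\big(\chi(R)-\operatorname{weight}(R)\big).$$
At most $2p+4(r+1)|\kappa|$ regions touch a mark or $\partial D$, and each contributes at most $1$. The others contribute at most $0$.

At least $r^2-4-2p$ inner cells adjoin neither a mark nor an extreme axis. Over each of them the winding numbers add up to $\kappa$, so by (6) its regions contribute at most $-|\kappa|$. Therefore $r^2-4-2p\le2p+4(r+1)$. For $r\ge10$ this gives $p\ge r^2/8$. □

## 5 A Self-Similar Admissible Set

We now close the weave after $P$ stages, place it along the core of a tube, and repeat this inside every new tube. We shall need $r$ to be large compared with $P$. The construction produces errors of relative size $1/P$, while a tube has relative thickness $1/r$. These errors must therefore stay in the plane of the ring, and Lemma 5.1(i) arranges this.

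**Step functions.** Let $s(t)=i$ on $[i-\frac14,i+\frac14]$, $i\in\mathbb Z$, with linear interpolation in between. Let $\tau(0)=0$, with $\tau'=6$ on $[0,16]+96\mathbb Z$ and $\tau'=0$ elsewhere. Put $\tau_l(t):=\tau(s(t)-32l)$ for $l=1,2,3$. Each $\tau_l(t)-t$ is 96-periodic, and
$$\sum_l|\Delta\tau_l|\le6|\Delta s|\le12|\Delta t|.$$
If $|\Delta t|\le14$, at most one $\Delta\tau_l$ is non-zero.

**A normed space.** Let $\eta>0$, and let $J\ge12$ be a multiple of 4. Give $U:=\mathbb R^J/\mathbb R(1,\dots,1)$ the quotient $|\cdot|$ of the $\ell^1$-norm, with indices read modulo $J$. On $V:=(\mathbb R^3)^J\times U^3$ use the polyhedral norm
$$\|((y_j),\xi)\|:=\sum_j\|y_j\|+\eta\min_{u\in U}\Big(|u|+\sum_{l=1}^3|\xi_l-u|\Big).$$
Define two symmetric cones in $V$:
$$\mathcal N:=\{\text{at most one }\xi_l\text{ is non-zero}\},\qquad\mathcal F:=\{\text{all }y_j=0,\ \xi_1=\xi_2=\xi_3\}.$$
The inequality $|u|+|a+b-u|+2|b-u|\ge|a|+|b|$ shows that
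$$\|z-z'\|=\|z\|+\|z'\|\qquad(z\in\mathcal N,\ z'\in\mathcal F).\tag{7}$$

Let $V^j$ be the subspace of vectors with a representative supported on the indices $j-1,j,j+1$. The equality in (7) also holds for $z\in V^j$ and $z'\in V^{j'}$ when $j,j'$ have cyclic distance at least 3. Indeed, after exchanging minima, the minimum in the norm becomes $\min_{a\in\mathbb R^3}\sum_j\|\xi_{\cdot j}-a\|_*$, where $\|b\|_*:=\min_{u\in\mathbb R}(|u|+\sum_l|b_l-u|)$. When at least half of the $\xi_{\cdot j}$ vanish, $a=0$ is optimal.

A *class* is a pair $c=(d,n)\in\{1,2,3\}\times(\mathbb Z/2)^3$. Take one copy $V_c$ of $V$ for each class. Embed their $\ell^1$-sum isometrically in $\mathbb R^m$ with the maximum norm. This defines $m$.

Let $\chi_j$ be the piecewise linear partition of unity on $\mathbb R/\mathbb Z$ with nodes $j/J$. Let $b:\mathbb R/\mathbb Z\to U$ start at $0$ and have the $j$th unit vector as derivative on $[j/J,(j+1)/J]$. For $P\in96\mathbb N$, define
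$$\zeta_c(t,y):=\Big(\big(\chi_j(s/P)\,y/P\big)_j,\ \big(b(\tau_l/P)\big)_l\Big)\in V_c.$$
This map is $P$-periodic in $t$.

Let $q_d$ be the curve $q$ placed in the coordinate plane of $\mathbb R^3$ perpendicular to $e_d$. Since $q'$ is constant on each interval $]j/J,(j+1)/J[$ and has mean zero, there is a linear map $A_c:V_c\to e_d^\perp$, depending only on $\xi_1$ and independent of $P$, such that
$$A_c\,\Delta\zeta_c=\Delta q_d(\tau_1/P).\tag{8}$$

For $l\in\{1,2,3\}$ and $\kappa\in\mathbb Z/2$, let $Q_{l,\kappa}$ consist of the vectors whose component $z_c$, for every $c=(d,n)$, satisfies:

| | $n_l=\kappa$ | $n_l\neq\kappa$ |
|---|---|---|
| $d\ne l$ | $z_c\in\mathcal N$ | $z_c\in\mathcal F$ |
| $d=l$ | $z_c$ arbitrary | $z_c=0$ |

**Lemma 5.1** *One can choose $\eta$, $J$ and odd maps $\psi:\Sigma\to\mathbb R^3$, $\varphi_c:\Sigma\to\mathbb R$, all independent of $P$ and $r$, with the following properties.*

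(i) *For $z\in Q_{l,\kappa}$, the set $\Lambda_{\psi_l}(z)$ is the single number $\sum_{c:\,n_l=\kappa}(A_cz_c)_l$.*

(ii) *$\Lambda_{\varphi_c}=\{0\}$ on $V_{c'}$ for $c'\ne c$.*

(iii) *Let $P$ be large, and take two pairs $(t,y)$ with $\|y\|\le3$ and $|\Delta t|\le P/(2J)$. Then $P\|\Delta\zeta_c\|\le|\Delta s|+\|\Delta y\|$, and every element of $P\Lambda_{\varphi_c}(\Delta\zeta_c)$ has the form*
$$\lambda-\Delta\tau_1+e,\qquad\lambda\in\Lambda_0(\Delta y),\qquad|e|\le\tfrac{\delta_0}8\big(|\Delta s|+\|\Delta y\|\big).\tag{9}$$

*Proof* By (7) and Lemma 3.1(ii), no $\sigma$ occurs both for a vector of $Q_{l,0}$ and for a vector of $Q_{l,1}$. On the $\sigma$ occurring for $Q_{l,\kappa}$, let $\psi_l$ be a linear extension to $\mathbb R^m$ of the functional in (i). Put $\psi_l=0$ elsewhere. This proves (i).

Fix $c$. Extend the map $z\mapsto\sum_jy_j$ from $V_c$ to a linear map $Y:\mathbb R^m\to\mathbb R^3$ of norm at most $1$. For $a\in\mathbb Z/J$, let $\epsilon_a(j)=1$ if $j-a\in\{0,\dots,J/2-1\}$, and $\epsilon_a(j)=-1$ otherwise. Extend $z\mapsto\sum_j\epsilon_a(j)\xi_{1j}$ from $V_c$ to a functional $\ell_a$ of norm at most $1/\eta$. Put $L_j:=J^{-1}\sum_a\epsilon_a(j)\ell_a$. Then
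$$\|L_{j+1}-L_j\|\le\frac4{\eta J},\qquad L_j(z)=\sum_{|i-j|\le1}\Big(1-\frac{4|i-j|}J\Big)\xi_{1i}\quad(z\in V_c^j).\tag{10}$$
If $\sigma$ occurs for a vector of some $V_c^j$, choose such an index $j(\sigma)=j(-\sigma)$ and set
$$\varphi_c(\sigma):=\varphi_0(Y\sigma)-L_{j(\sigma)}(\sigma).$$
Otherwise set $\varphi_c(\sigma):=0$. Lemma 3.1(ii) gives (ii).

In (iii), the vector $z=\Delta\zeta_c$ lies in some $V_c^j$. For $P\ge J/\eta$,
$$PYz=\Delta y,\qquad P\|z\|\le\|\Delta y\|+12\eta|\Delta s|.$$
Let $\alpha$ represent $z$. Write each $Y\sigma$ as the mean of a product probability on $\{-1,1\}^3$. Since $\varphi_0$ is multilinear, $\sum\alpha_\sigma\varphi_0(Y\sigma)$ is the integral of $\varphi_0$ against a measure on $\{-1,1\}^3$ of mass $\|z\|$ and first moment $Yz$. By Hoffman's theorem, it lies within an absolute multiple of $\|z\|-\|Yz\|$ of $\Lambda_0(Yz)$.

Every $\sigma$ occurring for $z$ has $|j(\sigma)-j|\le2$. By (10),
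$$\Big|P\sum_\sigma\alpha_\sigma L_{j(\sigma)}(\sigma)-\Delta\tau_1\Big|\le\frac{8P\|z\|}{\eta J}+\frac{4|\Delta\tau_1|}J.$$
So $|e|$ is at most an absolute multiple of $(\eta+\frac1{\eta J})(|\Delta s|+\|\Delta y\|)$. Choose $\eta$ small and then $J$ large. □

**The iteration.** Put $r:=10P$. Let $N$ be the solid torus obtained from $W$ by identifying $t$ with $t+P$. It contains
$$\nu:=P(r+1)/2\le\omega/2\tag{11}$$
rings. Let $M$ be $N$ without the interiors of the $0.1$-tubes.

Let $D_d(t,\rho)\in\mathbb R^3$ have $d$th entry $6t$ and remaining entries $\rho/r$. For $\varepsilon>0$ and $c=(d,n)$, define
$$\Psi_c(t,\rho,y):=\big(q_d(\tau_1/P)+\varepsilon D_d(t-\tau_1,\rho),\ \zeta_c(t,y)\big),\qquad\varphi:=\psi+6\varepsilon P\sum_{c=(d,n)}\varphi_c\,e_d.$$
Let $T_d^a$ be the copy of $T^a$ with core $q_d$, compressed by the factor $1/r$ in direction $d$. On each $0.3$-tube, $s$ and $y$ are constant. Hence, for $a\le0.3$, $\Psi_c$ maps each $a$-tube affinely onto a translate of $\varepsilon T^a_{d'}\times\{0\}$ with $d'\ne d$. Give that ring the class $(d',n')$, where
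$$n'_{d'}=n_{d'},\qquad n'_l=n_l+1\quad(l\ne d').\tag{12}$$

Form a rooted tree in which the children of each node correspond to the $\nu$ rings. The root has an arbitrary class and position $0$. A node $v$ of depth $|v|$, class $c$ and position $x_v$ carries the map $\Psi_v:=x_v+\varepsilon^{|v|}\Psi_c$. A child $u$ has the class given by (12). Its position is defined by requiring that $\Psi_v$ send the $a$-tube of its ring onto
$$T^a_u:=x_u+\varepsilon^{|u|}T^a_{d'}\times\{0\}.$$
Let $E_v$ be the union of the sets $\Psi_u(M)$ over $v$ and its descendants $u$. Let $E$ be this set for the root.

**Lemma 5.2** *If $P$ is large and then $\varepsilon$ is small, the following hold.*

(i) *$E$ is $\varphi$-admissible, and the maps $\Psi_v|_M$ are embeddings with disjoint images.*

(ii) *For non-root nodes, $\operatorname{dist}(E_v,E\setminus E_v)\ge a_0\varepsilon^{|v|}$, with $a_0>0$ independent of $v$.*

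(iii) *Every residual of $\Psi_c(t,\rho,y)$ differs from $q_d(\tau_1/P)$ by less than $0.1/r$ in direction $d$ and by less than $0.1$ in the other directions.*

*Proof* Below, $C$ is independent of $P$ and $\varepsilon$, while the constants in $O(\cdot)$ may depend on $P$. The vector $\zeta_c$ has norm at most $C$ and lies within $C/P$ of $\mathcal F$. By Lemma 5.1(i), $\Lambda_{\psi_l}$ vanishes on $\mathcal F\subset V_c$ for $l\ne d$, and $\Lambda_{\psi_d}$ vanishes on all of $V_c$. Lipschitz continuity now gives (iii).

Take two distinct points in the disjoint union of the copies of $M$, with images $x,x'$. Let $v$ be the deepest node whose subtree contains both, and rescale so that $\Psi_v=\Psi_c$, $c=(d,n)$. Call a point *deep* if it belongs to the subtree of a child of $v$. A deep point below a child of class $c'$ has the form
$$\Psi_c(\bar x)+\big(0,\ \varepsilon\zeta_{c'}+O(\varepsilon^2)\big),\tag{13}$$
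where $\bar x\in N$ lies in the $O(\varepsilon)$-tube of that ring. A point that is not deep equals $\Psi_c(\bar x)$ with $\bar x\in M$. From now on $\Delta$ refers to $\bar x,\bar x'$, lifted so that $|\Delta t|\le P/2$.

Suppose first that $|\Delta t|>P/(2J)$. Then $\|\Delta q_d(\tau_1/P)\|$ has a positive lower bound depending only on $J$. In the directions $l\neq d$, each residual of $x-x'$ is within $C/P+O(\varepsilon)$ of this vector. So the residuals are bounded away from $0$.

Suppose next that $|\Delta t|\le P/(2J)$, and omit for the moment the second term in (13). By Lemma 5.1, the $d$th entry of a residual is $6\varepsilon(\Delta t-\lambda-e)$, with $\lambda,e$ as in (9). If $|\Delta t|\le14$, then $\Delta\zeta_c\in\mathcal N$, and by (8) the whole residual is
$$\varepsilon D_d(\Delta t-\lambda-e,\ \Delta\rho).\tag{14}$$
In direction $l$, these computations use $\Delta\zeta_c\in Q_{l,n_l}$.

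Now restore the omitted terms. The contribution of the $\varphi_c$ changes by $O(\varepsilon^2)$. For the contribution of $\psi_l$, consider a deep point with $c'=(d',n')$. By (12), the cone $Q_{l,n_l}$ allows an arbitrary component in $V_{c'}$ if $l=d'$, and a component in $\mathcal F$ if $l\ne d'$. In neither case does this component enter the sum in Lemma 5.1(i). Consequently, each deep point adds an error of size
$$O(\varepsilon^2)\ \text{ in direction }d',\qquad C\varepsilon/P+O(\varepsilon^2)\ \text{ in the other directions.}\tag{15}$$

If $|\Delta t|>14$, then $|\lambda|\le7$ and (9) give $|\Delta t-\lambda-e|\ge|\Delta t|/6$. The $d$th entry of the residual is thus at least $\varepsilon$ in absolute value.

If $|\Delta t|\le14$, absorb the errors (15) into (14) by moving $\bar x$ and $\bar x'$, when deep, inside their tubes. In the coordinates of $T^a$ these moves have size at most $C/P+O(\varepsilon)$. So the points stay in their $0.05$-tubes, and $s$ and $y$ do not change. Let $\Theta:=|\Delta t|+\|\Delta\rho\|+\|\Delta y\|$ for the moved points. Then $|e|\le\delta_0\Theta/4$. By (3), the residual has norm at least a fixed positive multiple of $\Theta$.

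If neither point is deep, then $\Theta>0$ and $\|\Delta\zeta_c\|\le\Theta$, as required. If one is deep, it lies in a $0.05$-tube while the other lies outside the interior of the corresponding $0.1$-tube. By compactness, $\Theta$ then has a positive lower bound.

Since the rescaled sets $E_v$ are uniformly bounded, this proves admissibility. All residuals are non-zero, so $x\ne x'$, which completes (i). Whenever a point is deep, the residuals are bounded away from $0$, and hence so is $\|x-x'\|$. This gives (ii). □

## 6 The Feasible Set

Fix $P$ and $\varepsilon$ as in Lemma 5.2. Define $H:\mathbb R^{m+3}\to\mathbb R^m$ from $E$ by (1), and let $S:=H^{-1}(0)$. In this section all nodes have positive depth.

For each $v$, the set $S$ contains the flat *shell* $T_v^{0.3}\setminus\operatorname{int}T_v^{0.1}$, which lies in a plane $z=z_0$. The interior of the shell is open in $S$. Indeed, let $(w,z)\in S$ be close to an interior point and let $\lambda\in\Lambda_\varphi(z-z_0)$. Then $(w-\lambda,z_0)$ belongs to the shell, and admissibility of $S$ forces $z=z_0$. As $S$ is connected, it can be a manifold only of dimension three.

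**Lemma 6.1** *Suppose that $S$ is a 3-manifold without boundary.*

(i) *The torus $\partial T_v^{0.2}$ bounds a solid torus $\widehat T_v\subset S$, with the same meridian as $T_v^{0.2}$ and with diameter $O(\varepsilon^{|v|})$.*

(ii) *The solid tori of the children of $v$ are disjoint and lie in $\operatorname{int}\widehat T_v$. Every singular disk in $\widehat T_v$ that is in general position and bounded by a meridian meets their cores at least $\omega$ times.*

(iii) *The manifolds $X_v:=\widehat T_v\setminus\bigcup_{u\text{ child of }v}\operatorname{int}\widehat T_u$ are irreducible and have finitely many homeomorphism types.*

*Proof* (i) By Lemma 3.3(iii) and (T2), $S$ is contractible, non-compact and irreducible. The bicollared torus $\partial T_v^{0.2}$ separates it. Let $\widehat T_v$ be the closure of the side containing the inner half of the shell.

Apply Lemma 3.3(iv) with the shell as $E_0$. We obtain a map $h:T_v^{0.2}\to\widehat T_v$ that is the identity on the boundary. It has degree one modulo 2. Hence $\widehat T_v$ is compact and equals $h(T_v^{0.2})$, which gives the diameter bound. The meridian is null-homotopic in $\widehat T_v$. By (T3) and irreducibility, $\widehat T_v$ is a solid torus with this meridian.

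(ii) Let $\gamma$ be the image under $\Psi_v$ of the fiber of $N$ over a corner of $B$. Let $\mu$ be a meridian of $\partial\widehat T_v$. A continuous selection of $\Lambda_\varphi$ assigns to each pair of distinct points of $S$ a non-zero residual, continuously. On $\gamma\times\mu$, Lemma 5.2(iii) shows that this map into $\mathbb R^3\setminus\{0\}$ is homotopic to the linking map of the core and a meridian of $T_d^{0.2}$. It therefore has degree $\pm1$, and neither curve is null-homotopic in the complement of the other.

Thus $\gamma$ lies in $\operatorname{int}\widehat T_v$ and is not null-homotopic there. The connected set $\Psi_v(M)$ also lies in $\operatorname{int}\widehat T_v$. For a child $u$, the connected non-compact set $S\setminus\operatorname{int}\widehat T_v$ misses $\partial\widehat T_u$, so $\widehat T_u\subset\operatorname{int}\widehat T_v$.

The image of $N$ without the open $0.2$-tubes is connected and lies on the outer side of every $\partial\widehat T_u$. Hence the $\widehat T_u$ are disjoint. By (i), they fill this image to a copy $\widehat N$ of $N$ in which their cores are the rings. Moreover, $\pi_1(\widehat N)\to\pi_1(\widehat T_v)$ is injective. We push $\partial\widehat N$ slightly inwards so that it is bicollared.

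Make the given disk transverse to $\partial\widehat N$. Any intersection curve that is null-homotopic in $\partial\widehat N$ can be removed by redefining the subdisk it bounds, without adding intersections with the cores. Some curve remains, since the disk has non-zero intersection number with the core of $\widehat N$. An innermost one is null-homotopic in $\widehat T_v$, so it is a non-zero multiple of the meridian of $\widehat N$. It links the core of $\widehat N$, so its subdisk lies in $\widehat N$. Lift this subdisk to $W$ and apply Lemma 4.2.

(iii) A sphere in $X_v$ bounds a ball in $\widehat T_v$. Rings of adjacent stages are linked, so the ball contains all children or none. By (ii), it contains none.

By (i) and the last assertion of Lemma 3.2, $H$ is determined on a ball containing $\widehat T_v$ by the part of $E$ within distance $O(\varepsilon^{|v|})$ of $x_v$. By Lemma 5.2(ii), for large $|v|$ this part lies in $E_{v'}$, where $v'$ is a fixed number of generations above $v$. Up to translation and scaling, there are finitely many sets $E_{v'}$ and finitely many positions of $v$ in each. Formula (1) commutes with translations and scalings, which proves (iii). □

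**Theorem 6.1** *There are an integer $m$, Lipschitz functions $H_1,\dots,H_m:\mathbb R^{m+3}\to\mathbb R$ and a point $\hat x\in S=H^{-1}(0)$ such that:*

(i) *condition (LI) holds at every point of $\mathbb R^{m+3}$;*

(ii) *no neighborhood of $\hat x$ in $S$ is homeomorphic to an open subset of a Euclidean space.*

*In particular, the system with these $H_i$ and $G_i\equiv1$ satisfies MPVC-LICQ at every feasible point, but no local homeomorphism at $\hat x$ turns $H_1,\dots,H_m$ into coordinates.*

*Proof* Assertion (i) is Lemma 3.3(i). Suppose that no point satisfies (ii). Then Lemma 6.1 applies. Fix a node $v_0$, and from now on measure depth from $v_0$. Let $C_0$ bound the numbers $C(X_v)$ in (T4), and choose an integer $K>2C_0(r+1)$.

*Step 1: Colored disks.* Take $2K$ disjoint meridian disks of $\widehat T_{v_0}$, colored alternately red and blue. By Lemma 6.1(i), there is a depth $j^*$ at which no solid torus meets disks of both colors. Call the tori of this depth *leaves*. Color a leaf red if it meets a red disk, and blue otherwise.

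Consider all systems of disjoint embedded disks in $\widehat T_{v_0}$ with the same boundaries, such that no disk meets a leaf of the other color. Choose one that is transverse to all $\partial\widehat T_v$ of depths $1,\dots,j^*$ and has the fewest intersection curves. Call the components of its intersection with $X_v$, for $v$ of depth less than $j^*$, *pieces*. Minimality has three consequences.

- Every intersection curve is essential on its torus. Otherwise an innermost disk on the torus can replace a subdisk of the system.
- Every piece is incompressible. Otherwise a compressing disk disjoint from the other pieces can replace a subdisk containing an intersection curve.
- No piece is a boundary-parallel annulus. Otherwise an outermost one can be pushed across the torus.

Each of these operations would reduce the number of curves without making a disk meet a new leaf.

The curves on one torus are parallel. One of them is innermost on its disk among the curves of that torus, so it bounds a disk inside or outside the solid torus. Hence they are all meridians, or all longitudes having linking number zero with the core.

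*Step 2: Weights.* At depth $j$, give a meridian the weight $\omega^{-j}$ and a longitude the weight $(r+1)\omega^{-j}$. We claim:

(∗) The weight of any boundary curve of a piece is at most the sum of the weights of its other boundary curves.

Let $F\subset X_v$ be a piece, with $v$ of depth $j$, and let $\alpha$ be one of its boundary curves. The surface $F$ is planar.

If $\alpha$ is a meridian of a child, it links the core of that child. So $F$ has another boundary curve, and every boundary curve has weight at least $\omega^{-j-1}$.

If $\alpha$ is a longitude of a child, (∗) is clear when another boundary curve is a longitude or lies on $\partial\widehat T_v$, because $\omega\ge r+1$. Otherwise all other boundary curves are meridians of children. There are at least $r+1$ of them, since $\alpha$ links $r+1$ different rings.

If $\alpha\subset\partial\widehat T_v$, (∗) is clear when another boundary curve lies on this torus. Otherwise cap each other boundary curve by a meridian disk or by the spanning disk of its ring. These caps meet the cores once and $r+1$ times, respectively. We obtain a singular disk in $\widehat T_v$ bounded by $\alpha$. So $\alpha$ is a meridian, and Lemma 6.1(ii) gives (∗).

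*Step 3: Counting.* Choose a side of each red disk. Call one of its curves *mixed* if the next curve on the same torus, on the chosen side, is blue. The $K$ boundaries of the red disks are mixed and have total weight $K$. No curve on a leaf is mixed.

A mixed curve $\alpha$ bounds a subdisk of its red disk. Let $F_\alpha$ be the piece of this subdisk adjoining $\alpha$. If $F_\alpha$ is not an exception in (T4), it is parallel on the chosen side to another piece, which must be blue. Then all boundary curves of $F_\alpha$ are mixed. In that case, replace $\alpha$ by the other boundary curves of $F_\alpha$.

Start with the $K$ red boundaries and repeat this replacement as long as possible. The process ends, because it moves strictly inwards on each disk. By (∗), the total weight does not decrease. The final curves belong to distinct exceptional pieces.

There are $\nu^j$ nodes at depth $j$. Each has at most $C_0$ exceptional pieces, and their boundary curves have weight at most $(r+1)\omega^{-j}$. By (11),
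$$K\le C_0(r+1)\sum_{j\ge0}(\nu/\omega)^j\le2C_0(r+1).$$
This contradicts the choice of $K$. □

**Corollary 6.1** *For $m$ as in Theorem 6.1, there is a locally Lipschitz map $\bar H:\mathbb R^{m+3}\to\mathbb R^m$ with a non-empty compact zero set, on which (LI) holds, that is topologically unstable. More precisely, there are compactly supported perturbations of $\bar H$, with arbitrarily small supremum norm and Lipschitz constant, whose zero sets are not homeomorphic to $\bar H^{-1}(0)$.*

*Proof* Write $\hat x=(\hat w,\hat z)$ and take $a>\|\hat z\|$. Let $\widetilde H_i$ be the median of $H_i$, $z_i-a$ and $z_i+a$. Then $\widetilde H$ is $\varphi$-monotone, $\widetilde H=H$ near $\hat x$, and $\widetilde H-z$ is bounded.

Put $R:=\chi\cdot(\widetilde H-z)$, where $\chi$ is smooth and compactly supported, takes values in $[0,1]$, and equals $1$ near $\hat x$. If $\nabla\chi$ is small enough, then $2(z+sR)$ is $\varphi$-monotone for all $s\in[0,1]$.

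Let
$$H^0:=\big(z_1+g(w_1^2+w_2^2+w_3^2+z_1^2),\ z_2,\dots,z_m\big),$$
where $g$ is smooth, convex, non-decreasing and non-constant, and vanishes on so long an interval that $H^0=z$ near the support of $\chi$. The zero set of $H^0$ is a smooth 3-sphere on which $DH^0$ is onto. Each map $H^s:=H^0+sR$, $0\le s\le1$, therefore has a compact zero set on which (LI) holds. This set contains the part of the sphere outside the support of $\chi$, so it is non-empty.

The zero set is a manifold for $s=0$ and is not one for $s=1$. Let $\bar s$ be a boundary point, relative to $[0,1]$, of the set of parameters for which it is a manifold. Take $\bar H:=H^{\bar s}$ and the perturbations $(s-\bar s)R$. □

## 7 Conclusions

For general Lipschitz data, the strongest constraint qualification in [5] guarantees neither local coordinates nor topological stability. This failure already occurs without biactive constraints, and with subgradients that remain independent when taken at different points. Arguments that rely on a normal form of the feasible set therefore need further hypotheses, such as Clarke's fixed complementary subspace.

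Our example has three degrees of freedom and a very large number of constraints, which we have not tried to minimize. We make no claim about convex, semi-algebraic or directionally differentiable constraints.
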